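# Risk aversion and experimentation when the safe arm fluctuates: an application to road choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chancelier, De Lara and de Palma proved that, in a discounted one-armed bandit problem with a constant safe payoff, a more risk averse decision-maker leaves the random arm no later. We extend this comparison to a safe payoff which is an arbitrary stochastic process, observed before each decision and subject only to an integrability condition. Outside information may also arrive. The problem is then no longer a stopping problem. We prove that the more risk averse decision-maker has made no more trials of the random arm at every date, provided that the payoff of a trial does not depend on its date. More generally, this holds if trials never lower the safe payoff and if two tail functions of the payoff of a trial grow no faster than the inverse discount factor. Both conditions are sharp. With several random arms and bounded payoffs, the comparison of current decisions holds for i.i.d. safe payoffs, and can fail otherwise. Finally, we show that all equilibria of a road choice game with private learning are sorted by risk aversion, when congestion affects only the safe road or is weak relative to logistic noise on the random road.

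**Key words:** bandit problem, risk aversion, outside option, road choice, congestion, Jensen–Steffensen inequality

**Journal of Economic Literature Classification Numbers:** D81, D83

## 1 Introduction

Pratt [13] showed that a decision-maker who rejects a lottery in favor of a sure payoff will still reject it if her utility function is made more concave. Two lines of research have carried this comparison over to dynamic decisions.

The first concerns *stopping*. Nachman [12] studied the effect of risk aversion on timing decisions such as search. Bäuerle and Rieder [2] showed, in a partially observed stopping problem, that a more risk averse decision-maker does not stop later.

The second concerns *experimentation*. Chancelier, De Lara and de Palma [3, Proposition 1], see also [4], considered a safe arm with a constant payoff and a random arm with an unknown law. They proved that, as long as a decision-maker keeps selecting the random arm, a less risk averse one does too. Their proof applies Jensen's inequality to the Gittins index [7]. Keller, Novák and Willems [10] showed that the conclusion can be reversed in a Poisson bandit whose safe arm itself pays at random times.

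The proof in [3] depends on the safe payoff being constant. Nothing then changes while the safe arm is in use, so a decision-maker who selects it once selects it forever. The following situations do not have this feature.

1. A commuter reads the delay of her train before deciding whether to try the road. Delays are seasonal and serially correlated, and she also hears reports about the road.
2. A worker chooses each day between a posted wage, which follows the business cycle, and an activity at which she does not yet know her ability.
3. Many drivers learn at the same time. As they move between two roads, congestion changes the travel time on the safe one.

In these situations the decision-maker may leave the random arm and return to it, and she may experiment today to prepare for a day when the safe arm is poor. Bandit problems with an observed covariate go back to Woodroofe [15], but we know of no comparison of risk attitudes for them. Its direction is not evident, since a more risk averse decision-maker cares more about bad days and may pay more for information. Section 5.1 gives an example where she does.

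We show that the comparison nevertheless holds, whatever the law of the safe payoffs (Proposition 2). It also holds along the entire trajectory, after any number of departures and returns (Corollary 3). We allow trials to raise the safe payoff, and we allow the payoff of a trial to depend on its date under a condition on its tails. Proposition 5 shows that these two restrictions are sharp: any violation of either at a single date, with bounded payoffs, can be embedded in a problem where the comparison is reversed.

The proof replaces the Gittins index by a recursion for the reservation utility of a trial. Recursions for such marginal values are classical in sequential assignment [5], where they involve the median of three numbers. Learning changes the median into a combination with weights $1,-1,1$. The negative weight always falls on the middle number, and such weights preserve Jensen's inequality, as Steffensen [14] observed.

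Section 2 contains the model and the main result. Section 3 treats several random arms. Section 4 treats congestion, an extension proposed in [3]. Section 5 gives numerical examples, and Section 6 concludes. The supporting lemmas and the longer proofs are in the Appendix.

## 2 Risk aversion and the one-armed bandit problem

### 2.1 Decisions and information

At each date $t=0,1,\dots$, a decision-maker selects the safe arm $S$ or the random arm $R$. A selection of $R$ is called a *trial*. We index information by both the date and the number of past trials, as in Mandelbaum [11].

The data are defined on one probability space, for all integers $t,k\ge0$.

- The $\sigma$-field $\mathcal F_{t,k}$ is the information at date $t$ after $k$ trials. It increases with $t$ and with $k$. We write $\mathbb E_{t,k}$ for the conditional expectation given $\mathcal F_{t,k}$.
- The payoff of $S$ at date $t$ after $k$ trials is $s_{t,k}$. It is $\mathcal F_{t,k}$-measurable, which is the sense in which this arm is safe.
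- The payoff of $R$ at date $t$ after $k$ trials is a real random variable $Y_{t,k}$.

A *strategy* is a process $(N_t)$, where $N_t$ counts the trials before date $t$. We require $N_0=0$, $N_{t+1}-N_t\in\{0,1\}$, and
$$\{N_t=k,\ N_{t+1}=j\}\in\mathcal F_{t,k}\qquad\text{for } j=k,\,k+1 .$$
Randomization is allowed by including independent random variables in $\mathcal F_{0,0}$.

### 2.2 Preference model

A *utility function* is a strictly increasing concave function $U:\mathbb R\to\mathbb R$. The discount factor $\rho\in(0,1)$ is common to all decision-makers. Each of them maximizes
$$J(N)=\mathbb E\sum_{t\ge0}\rho^t\Big[\mathbf 1_{\{N_{t+1}=N_t\}}U(s_{t,N_t})+\mathbf 1_{\{N_{t+1}>N_t\}}U(Y_{t,N_t})\Big].$$
For every utility function considered, we assume that
$$\sup_{t,k}\ \mathbb E\big[\,|U(s_{t,k})|+|U(Y_{t,k})|\,\big]<\infty. \tag{1}$$

Decision-maker $M$ is *more risk averse* than decision-maker $L$ if $U^M=\varphi\circ U^L$, where $\varphi$ is concave and strictly increasing on the range of $U^L$. This range is an interval $(-\infty,B)$. If $B$ is finite, we set $\varphi(y)=\varphi(B-)$ for $y\ge B$. Thus $\varphi$ is always concave and nondecreasing on $\mathbb R$, and
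$$\varphi(y)-U^M(x)\ \text{ has the sign of }\ y-U^L(x),\qquad x,y\in\mathbb R. \tag{2}$$
Superscripts $M$ and $L$ indicate the decision-maker. We write $\vee$ for maximum and $\wedge$ for minimum.

### 2.3 Reservation utilities

For a horizon $H$, put $V^H_{t,k}=0$ when $t>H$. For $t\le H$, put
$$V^H_{t,k}=\Big(U(s_{t,k})+\rho\,\mathbb E_{t,k}V^H_{t+1,k}\Big)\vee\mathbb E_{t,k}\Big[U(Y_{t,k})+\rho V^H_{t+1,k+1}\Big], \tag{3}$$
$$u^H_{t,k}=\mathbb E_{t,k}\Big[U(Y_{t,k})+\rho\big(V^H_{t+1,k+1}-V^H_{t+1,k}\big)\Big]. \tag{4}$$

**Proposition 1**
*As $H\to\infty$, $V^H_{t,k}$ and $u^H_{t,k}$ converge in $L^1$ to limits $V_{t,k}$ and $u_{t,k}$. A strategy is optimal if and only if, almost surely and at every date, it selects $R$ when $u_{t,N_t}>U(s_{t,N_t})$ and $S$ when $u_{t,N_t}<U(s_{t,N_t})$.*

The proof is standard and is given in Appendix A.1. We call $u_{t,k}$ the *reservation utility*. When it lies in the range of $U$, we call $U^{-1}(u_{t,k})$ the *reservation payoff*. Unless otherwise stated, ties are resolved in favor of $S$, as in [3].

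### 2.4 Two assumptions

**Assumption A.** A trial never lowers the safe payoff: $s_{t,k}\le s_{t,k+1}$ almost surely, for all $t,k$.

This holds in particular when the safe payoff does not depend on $k$. It places no restriction on the dependence on $t$.

The second assumption compares a trial made today with the same trial made tomorrow. Let $\mu_{t,k}$ and $\mu'_{t,k}$ be the conditional laws of $Y_{t,k}$ and $Y_{t+1,k}$ given $\mathcal F_{t,k}$. Define the signed measure of total mass one
$$\kappa_{t,k}=\frac{\mu_{t,k}-\rho\,\mu'_{t,k}}{1-\rho}.$$

**Assumption B.** For all $t,k$, almost surely, $\kappa=\kappa_{t,k}$ satisfies
$$\int(x-y)^+\,\kappa(dy)\ge0\qquad\text{and}\qquad\kappa\big((x,\infty)\big)\ge0,\qquad\text{for all }x\in\mathbb R. \tag{5}$$

Thus postponing a trial by one day multiplies its expected shortfall below any level, and its probability of exceeding any level, by at most $1/\rho$. If $Y_{t,k}$ does not depend on $t$, then $\kappa_{t,k}=\mu_{t,k}$ is a probability and Assumption B holds automatically.

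### 2.5 Risk aversion and optimal strategies

The following Proposition is our main result. It involves the Jensen gap
$$\delta_{t,k}=\varphi\Big(\int U^L\,d\kappa_{t,k}\Big)-\int U^M\,d\kappa_{t,k}.$$

**Proposition 2**
*Let $M$ be more risk averse than $L$, and suppose that (1) and Assumptions A and B hold. Then, for all $t,k$, almost surely, $\delta_{t,k}\ge0$ and*
$$u^M_{t,k}\le\varphi\big(u^L_{t,k}\big)-(1-\rho)\,\delta_{t,k}. \tag{6}$$
*In particular, at the same date and with the same information, $L$ selects $R$ whenever $M$ does.*

**Proof.** Lemma 11 gives $\delta_{t,k}\ge0$. Fix a horizon $H$, which we omit from the notation. We prove by backward induction on $t\le H$ that
$$u^M_{t,k}\le\varphi(u^L_{t,k})\qquad\text{for all }k. \tag{7}$$
For $t=H$, we have $u_{H,k}=\mathbb E_{H,k}U(Y_{H,k})$, and (7) is Jensen's inequality.

Let $t<H$, and suppose that (7) holds at date $t+1$. Define
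$$\Phi(a,b,r)=(a\vee r)+(b\wedge r)-r. \tag{8}$$
By Lemma 9, each decision-maker satisfies
$$u_{t,k}=(1-\rho)\int U\,d\kappa_{t,k}+\rho\,\mathbb E_{t,k}\Phi(a,b,r),$$
where
$$a=u_{t+1,k+1}\vee U(s_{t+1,k+1}),\qquad b=u_{t+1,k},\qquad r=U(s_{t+1,k}).$$
The induction hypothesis gives $a^M\le\varphi(a^L)$ and $b^M\le\varphi(b^L)$, while $r^M=\varphi(r^L)$. The function $\Phi$ is nondecreasing in its first two arguments. Hence, by Lemma 10,
$$\Phi(a^M,b^M,r^M)\le\Phi\big(\varphi(a^L),\varphi(b^L),\varphi(r^L)\big)\le\varphi\big(\Phi(a^L,b^L,r^L)\big).$$
The conditional Jensen inequality, followed by the concavity of $\varphi$, yields
$$\begin{aligned}
u^M_{t,k}+(1-\rho)\delta_{t,k}
&\le(1-\rho)\,\varphi\Big(\int U^L\,d\kappa_{t,k}\Big)+\rho\,\varphi\big(\mathbb E_{t,k}\Phi(a^L,b^L,r^L)\big)\\
&\le\varphi(u^L_{t,k}).
\end{aligned}$$
This proves (7), and also (6) for the horizon $H>t$. Now let $H\to\infty$ along a subsequence on which both reservation utilities converge almost surely. Since $\varphi$ is continuous, (6) follows.

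Finally, if $u^M_{t,k}>U^M(s_{t,k})$, then $u^L_{t,k}>U^L(s_{t,k})$ by (6) and (2). □

The two decision-makers may soon have different information. Their trajectories can still be compared.

**Corollary 3**
*Under the assumptions of Proposition 2, the optimal strategies satisfy, almost surely,*
$$N^M_t\le N^L_t\qquad\text{for all }t.$$
*If $\delta_{t,k}>0$ almost surely for all $t,k$, this holds for every pair of optimal strategies, however ties are resolved.*

**Proof.** We use induction on $t$. If $N^M_t<N^L_t$, then $N^M_{t+1}\le N^L_{t+1}$. If $N^M_t=N^L_t=k$, Proposition 2 shows that $L$ makes a trial whenever $M$ does.

For the last assertion, an optimal trial by $M$ requires $u^M_{t,k}\ge U^M(s_{t,k})$. When $\delta_{t,k}>0$, (6) and (2) then give $u^L_{t,k}>U^L(s_{t,k})$, so every optimal strategy of $L$ makes a trial. □

By the strict Jensen inequality, $\delta_{t,k}>0$ whenever $\kappa_{t,k}$ is a nondegenerate probability and $\varphi$ is strictly concave on the range of $U^L$.

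### 2.6 Learning an unknown law

Let $\nu$ be a random law on $\mathbb R$, with an arbitrary prior. Let $(\mathcal G_t)$ be a filtration of outside information, which may be informative about $\nu$. Given $\nu$ and all outside information, let $X_1,X_2,\dots$ be i.i.d. with law $\nu$. The *learning model* is defined by
$$\mathcal F_{t,k}=\mathcal G_t\vee\sigma(X_1,\dots,X_k),\qquad Y_{t,k}=X_{k+1},\qquad s_{t,k}=s_t,$$
where $(s_t)$ is any process adapted to $(\mathcal G_t)$. Assumptions A and B both hold, and we obtain the following Corollary.

**Corollary 4**
*Consider the learning model, with any prior, any outside information and any safe process satisfying (1). After the same observations, the less risk averse decision-maker selects $R$ whenever the more risk averse one does. By every date, she has made at least as many trials.*

When $s_t$ is constant and there is no outside information, we recover Proposition 1 and Corollary 2 of [3].

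We have numbered the draws by trials. If they are numbered by dates instead, each decision-maker still observes conditionally i.i.d. draws, so the law of her strategy is unchanged. The comparison of $N^M_t$ and $N^L_t$ then holds in the sense of first-order stochastic dominance.

Corollary 4 also applies to dynamic discrete choice. Suppose that $s_t$ contains an i.i.d. shock seen only by the decision-maker. The probability of selecting $R$ after a given history is then nonincreasing in risk aversion. Apesteguia and Ballester [1] showed that this monotonicity can fail, even in static problems, when shocks are added to utilities. Here they are added to the safe payoff.

### 2.7 Sharpness of the assumptions

Say that a problem has a *reversal* if, for some pair of utility functions with $M$ more risk averse than $L$, $M$ strictly prefers $R$ and $L$ strictly prefers $S$ at date $0$.

**Proposition 5**
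*Fix $\rho\in(0,1)$.*

1. *For any $x<x'$, there is a problem with a reversal in which $s_{1,1}=x$ and $s_{1,0}=x'$, and in which Assumption B and all the other inequalities of Assumption A hold.*
2. *Let $\mu_0,\mu_1$ be laws with bounded support such that $\kappa=(\mu_0-\rho\mu_1)/(1-\rho)$ violates (5). There is a problem with a reversal in which $Y_{0,0}$ and $Y_{1,0}$ have laws $\mu_0$ and $\mu_1$, $\kappa_{0,0}=\kappa$, Assumption A holds, and (5) holds at every $(t,k)\ne(0,0)$.*

The proof is in Appendix A.3. It chooses the remaining payoffs freely, so it does not say that every problem violating the assumptions has a reversal. Section 5.2 gives reversals in which the random arm has an unknown law, as in Section 2.6, and its payoffs are shifted by a constant after date $0$.

## 3 Several random arms

We now allow finitely many random arms $i$, which may be correlated. They share a state $z$ in a measurable space, for instance the joint posterior. Selecting arm $i$ produces a payoff $X$ and a new state $z'$ according to a transition kernel, with expectation denoted by $\mathbb E^i_z$. Selecting $S$ leaves $z$ unchanged.

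The safe payoffs are i.i.d., independent of the random arms, and observed before each decision. All payoffs are bounded. Let $s$ denote a generic safe payoff. The value $W(z)$, computed before $s$ is observed, is the unique bounded solution of
$$W(z)=\mathbb E\Big[\big(U(s)+\rho W(z)\big)\vee\max_i\mathbb E^i_z\big[U(X)+\rho W(z')\big]\Big]. \tag{9}$$
The decision-maker selects a random arm if and only if $u(z)>U(s)$, where
$$u(z)=\max_i\mathbb E^i_z\big[U(X)+\rho W(z')\big]-\rho W(z).$$

**Proposition 6**
*In this model, if $M$ is more risk averse than $L$, then $u^M(z)\le\varphi(u^L(z))$ for all $z$. Hence, in the same state and facing the same safe payoff, $L$ selects some random arm whenever $M$ does.*

The proof is in Appendix A.4. The two decision-makers may select different arms, so we make no claim about their trajectories. Section 5.3 shows that the Proposition fails for a deterministic sequence of safe payoffs, even with two independent random arms.

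## 4 Road choice with congestion

### 4.1 Problem statement

A unit mass of drivers is divided into classes $j=1,\dots,n$, of masses $m_j$. Class $j$ has utility function $U_j$, and $U_{j+1}$ is a strictly concave transformation of $U_j$. Payoffs are the negatives of travel times.

Each driver has her own unknown law $\nu$ on the random road, drawn independently from a common prior. She observes only her own draws $X_1,X_2,\dots$. If a mass $f$ of drivers uses the random road, the safe road pays $g(f)$ and the $k$-th trial pays $X_k-c(f)$. The functions $g$ and $c$ are continuous on $[0,1]$. We assume that $U_j(X_1-\min c)$ and $U_j(X_1-\max c)$ are integrable for all $j$.

This is an anonymous sequential game in the sense of Jovanovic and Rosenthal [9].

**Definition 7**
*An* equilibrium *consists of flows $(f_t)$ and one randomized strategy $N^j$ for each class. Each $N^j$ is optimal for $U_j$ when $s_{t,k}=g(f_t)$ and $Y_{t,k}=X_{k+1}-c(f_t)$, and*
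$$f_t=\sum_j m_j\,\mathbb P\big(N^j_{t+1}>N^j_t\big)\qquad\text{for all }t.$$

### 4.2 Sorting by risk aversion

**Proposition 8**
*An equilibrium exists. Suppose in addition that one of the following conditions holds.*

1. *The function $c$ is constant, and $\nu$ is almost surely nondegenerate.*
2. *Almost surely, $\nu$ is the convolution of some law with the logistic law of a fixed scale $\lambda$, and $\max c-\min c\le\lambda\log(1/\rho)$.*

*Then, in every equilibrium and at every date, $N^{j+1}_t$ is dominated by $N^j_t$ in the sense of first-order stochastic dominance. In particular, the mean number of days spent on the random road up to any date is nonincreasing in $j$.*

**Proof.** Existence is proved in Appendix A.5. Fix an equilibrium. Assumption A holds, because the safe payoff does not depend on $k$. We show that $\kappa_{t,k}$ is a nondegenerate probability.

In case 1, it is a translate of the conditional law of $X_{k+1}$. This law is a mixture of nondegenerate laws, hence is nondegenerate.

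In case 2, the logistic density $p$ satisfies $|(\log p)'|<1/\lambda$. Therefore $p(x)>\rho\,p(x+d)$ whenever $|d|\le\lambda\log(1/\rho)$. The conditional density of $X_{k+1}$ is a mixture of translates of $p$, so it satisfies the same inequality. Hence $\kappa_{t,k}$ has a positive density.

In both cases, Assumption B holds and $\delta_{t,k}>0$ for each pair of consecutive classes. Realize the strategies of these two classes on one probability space, with the same $\nu$ and the same draws. Corollary 3 gives $N^{j+1}_t\le N^j_t$ almost surely. □

No restriction is placed on the congestion of the safe road, and the equilibrium flows need not be stationary or monotone.

## 5 Numerical illustration

Throughout this section, $U^L(x)=x$ and $U^M(x)=x\wedge2x$. From date $2$ on, the safe payoff is a constant at least as large as every payoff of a random arm. Only dates $0$ and $1$ then matter.

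The reservation utility of a trial at date $0$ is its expected utility plus $\rho I$. Here $I$ is the increase in the optimal expected utility at date $1$ that the observation provides. We write $q$ for the reservation payoff at date $0$.

### 5.1 Information can be worth more to the more risk averse

The random arm pays always $1$ or always $-1$, with equal probabilities. Take $s_1=-1/4$ and $\rho=0.9$.

| | Certainty equivalent of one draw | $I$ | $q$ | $q$ minus certainty equivalent |
|---|---|---|---|---|
| $L$ | $0$ | $3/8$ | $0.3375$ | $0.3375$ |
| $M$ | $-0.25$ | $3/4$ | $0.175$ | $0.425$ |

Decision-maker $M$ pays the larger premium for information. Her reservation payoff is still the lower one, as Proposition 2 requires.

### 5.2 A shift on the random road can reverse the comparison

*The road deteriorates.* The draws are always $0$ or always $4$, with equal probabilities. Payoffs are lowered by $1$ from date $1$ on, and $s_1=0$. Then $I^L=1/2$ and $I^M=1$, so that
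$$q^L=2+\rho/2<2+\rho=q^M.$$

*The road improves.* With probability $1/2$, the draws are always $-2$. Otherwise they are i.i.d. and uniform on $\{0,-10\}$. Payoffs are raised by $1$ from date $1$ on, and $s_1=-3$. Then $I^L=1/2$ and $I^M=5/4$, so that
$$q^L=-7/2+\rho/2<-7/2+5\rho/8=q^M.$$

In both examples, any $s_0$ strictly between $q^L$ and $q^M$ gives a reversal. The first example violates the first inequality in (5), and the second violates the second.

### 5.3 Two random arms

The first arm pays always $0$ or always $2$, with equal probabilities. The second is an independent known lottery which pays $-\rho/2$ or $2+\rho$, with equal probabilities. Its expected utility is $1+\rho/4$ for $L$ and $1$ for $M$. Take $s_1=-1$.

For the first arm, $I^L=1/2-\rho/8$ and $I^M=1/2$. For the second, $I=0$. Taking the better arm for each decision-maker gives
$$q^L=1+\rho/2-\rho^2/8<1+\rho/2=q^M.$$
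For $s_0$ strictly between these numbers, $M$ selects a random arm and $L$ selects the safe arm.

## 6 Conclusion

With one random arm, greater risk aversion reduces experimentation however the safe payoff moves over time, as long as that payoff is known when the decision is made. The restrictions fall on the effect of trials on the safe payoff and on the way the payoff of a trial depends on its date. Assumptions A and B state these restrictions sharply.

Our results do not cover a road whose hidden state evolves from day to day, since the information obtained from a trial then depends on its date. They also leave open whether equilibria are sorted under strong congestion on the random road. The examples of Section 5.2 show that this would require an argument using the equilibrium conditions.

## A Lemmas and proofs

### A.1 Dynamic programming

**Proof of Proposition 1.** Put $Z_{t,k}=|U(s_{t,k})|+|U(Y_{t,k})|$, and let $C$ be the supremum in (1). For $t\le H+1$ and $n=H+1-t$, backward induction in (3) gives
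$$\big|V^{H+1}_{t,k}-V^H_{t,k}\big|\le\rho^n\,\mathbb E_{t,k}\sum_{j=k}^{k+n}Z_{H+1,j}.$$
The right-hand side has expectation at most $C(n+1)\rho^n$. Hence $V^H_{t,k}$ converges in $L^1$, and $\mathbb E|V_{t,k}|\le C/(1-\rho)^2$. Equations (3) and (4) pass to the limit.

In (3), the second term of the maximum exceeds the first by $u_{t,k}-U(s_{t,k})$. For a strategy $N$, define the loss at date $t$ by
$$\ell_t=\begin{cases}\big(u_{t,N_t}-U(s_{t,N_t})\big)^+&\text{if $S$ is selected,}\\[2pt] \big(U(s_{t,N_t})-u_{t,N_t}\big)^+&\text{if $R$ is selected.}\end{cases}$$
Condition on $\mathcal F_{t,k}$ on each event $\{N_t=k,\ N_{t+1}=j\}$. This shows that the expected utility at date $t$ equals
$$\mathbb E\big[V_{t,N_t}-\rho V_{t+1,N_{t+1}}-\ell_t\big].$$
Since $N_t\le t$, we have $\rho^t\,\mathbb E|V_{t,N_t}|\le\rho^t(t+1)C/(1-\rho)^2\to0$. Summing over $t$ gives
$$J(N)=\mathbb E V_{0,0}-\sum_{t\ge0}\rho^t\,\mathbb E\ell_t .$$
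Selecting $R$ exactly when $u_{t,N_t}>U(s_{t,N_t})$ defines a strategy with no loss. A strategy is therefore optimal if and only if all its losses vanish almost surely. □

**Lemma 9**
*Under Assumption A, for $t<H$,*
$$u^H_{t,k}=(1-\rho)\int U\,d\kappa_{t,k}+\rho\,\mathbb E_{t,k}\Phi(a,b,r),$$
*where $a=u^H_{t+1,k+1}\vee U(s_{t+1,k+1})$, $b=u^H_{t+1,k}$ and $r=U(s_{t+1,k})$.*

**Proof.** We omit $H$. By (3) and (4),
$$\begin{aligned}
V_{t+1,k+1}&=a+\rho\,\mathbb E_{t+1,k+1}V_{t+2,k+1},\\
V_{t+1,k}&=(b\vee r)-b+\mathbb E_{t+1,k}\big[U(Y_{t+1,k})+\rho V_{t+2,k+1}\big].
\end{aligned}$$
Subtract, and condition on $\mathcal F_{t,k}$. This $\sigma$-field is contained in both $\mathcal F_{t+1,k}$ and $\mathcal F_{t+1,k+1}$, so the terms in $V_{t+2,k+1}$ cancel.

Assumption A gives $a=a\vee r$, and we always have $b-(b\vee r)=(b\wedge r)-r$. Hence
$$\mathbb E_{t,k}\big[V_{t+1,k+1}-V_{t+1,k}\big]=\mathbb E_{t,k}\big[\Phi(a,b,r)-U(Y_{t+1,k})\big].$$
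Insert this in (4), and use
$$\mathbb E_{t,k}\big[U(Y_{t,k})-\rho\,U(Y_{t+1,k})\big]=(1-\rho)\int U\,d\kappa_{t,k}.\qquad\square$$

### A.2 Two inequalities for concave functions

Both lemmas are forms of the Jensen–Steffensen inequality [14]. We include their proofs.

**Lemma 10**
*If $\varphi:\mathbb R\to\mathbb R$ is concave and nondecreasing, then for all real $a,b,r$,*
$$\Phi\big(\varphi(a),\varphi(b),\varphi(r)\big)\le\varphi\big(\Phi(a,b,r)\big).$$

**Proof.** Put $d=(a\vee r)-r\ge0$ and $e=b\wedge r\le r$. Since $\varphi$ is nondecreasing, the left-hand side equals $\varphi(r+d)-\varphi(r)+\varphi(e)$. By concavity,
$$\varphi(r+d)-\varphi(r)\le\varphi(e+d)-\varphi(e).$$
Finally, $e+d=\Phi(a,b,r)$. □

**Lemma 11**
*Let $\kappa$ be a finite signed measure of total mass one which satisfies (5). Let $U^L$ and $U^M=\varphi\circ U^L$ be as in Section 2.2, and integrable with respect to $|\kappa|$. Then*
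$$\int U^M\,d\kappa\le\varphi\Big(\int U^L\,d\kappa\Big).$$

**Proof.** Put $w=\int U^L\,d\kappa$. With $\varphi'_+$ the right derivative, define
$$\gamma(y)=\varphi(w)+\varphi'_+(w)(y-w)-\varphi(y).$$
This function is convex and nonnegative, and it vanishes at $w$. Since $\kappa$ has mass one,
$$\varphi(w)-\int U^M\,d\kappa=\int\gamma\circ U^L\,d\kappa .$$
Write $\gamma\circ U^L=h_-+h_+$, where
$$h_-(y)=\gamma\big(U^L(y)\wedge w\big),\qquad h_+(y)=\gamma\big(U^L(y)\vee w\big).$$
Both functions are nonnegative, and hence both are $|\kappa|$-integrable.

The function $h_-$ is a convex nonincreasing function of the concave function $U^L$. It is therefore convex and nonincreasing, and
$$h_-(y)=h_-(+\infty)+\int(x-y)^+\,h_-''(dx),$$
where $h_-(+\infty)\ge0$ and $h_-''$ is a positive measure.

The function $h_+$ is continuous and nondecreasing, and it vanishes near $-\infty$. Therefore
$$h_+(y)=\int\mathbf 1_{\{y>x\}}\,dh_+(x).$$
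By Fubini's theorem, the two inequalities in (5) give $\int h_-\,d\kappa\ge0$ and $\int h_+\,d\kappa\ge0$, respectively. □

### A.3 Proof of Proposition 5

In the problems below, $u_{0,0}$ does not depend on the safe payoff at date $0$. We take this payoff to be a constant $s_0$, chosen last.

1. Let every trial pay a constant $y<x$. Take $s_{1,0}=x'$, $s_{1,k}=x$ for $k\ge1$, and $s_{t,k}=x'$ for $t\ge2$. No trial is useful after date $0$, so
$$u_{0,0}=U(y)-\rho\big(U(x')-U(x)\big).$$
Take $U^L(w)=w$ and $U^M(w)=w-\frac12(w-x)^+$. Then $u^L_{0,0}<u^M_{0,0}<x$. Both utility functions are the identity below $x$, so any $s_0\in(u^L_{0,0},u^M_{0,0})$ gives a reversal.

2. Let $Y_{0,0}$ have law $\mu_0$, and let $Y_{t,0}=Y_{1,0}$ have law $\mu_1$ for $t\ge1$. Let $Y_{t,k}$ equal a constant $y$ for $k\ge1$. Take $\mathcal F_{t,0}$ trivial, and $\mathcal F_{t,k}=\sigma(Y_{0,0},Y_{1,0})$ for $k\ge1$. Then $\kappa_{0,0}=\kappa$, and every other $\kappa_{t,k}$ is a probability.

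   Let the safe payoff be a constant below all payoffs of $R$ at date $1$, and a constant above all of them from date $2$ on. Then $R$ is selected at date $1$ and never afterwards, so
$$u_{0,0}=(1-\rho)\int U\,d\kappa+\rho\,U(y). \tag{10}$$

   *Suppose that $\int(x-w)^+\kappa(dw)<0$ for some $x$.* Take $U^L(w)=w$ and $U^M(w)=w-(x-w)^+$. For large $y$, (10) gives $x<u^L_{0,0}<u^M_{0,0}$. Both utility functions are the identity above $x$, so any $s_0\in(u^L_{0,0},u^M_{0,0})$ gives a reversal.

   *Suppose that $\kappa((x,\infty))<0$ for some $x$.* By right continuity, there is $\eta>0$ such that
$$\int\big((w-x)^+\wedge\eta\big)\,\kappa(dw)=\int_x^{x+\eta}\kappa\big((v,\infty)\big)\,dv<0 .$$
For $\varepsilon>0$, take
$$U^L(w)=\big(w\wedge(x+\eta)\big)+\varepsilon w,\qquad U^M=U^L-\tfrac12\big(U^L-U^L(x)\big)^+.$$
These are utility functions, and $M$ is more risk averse than $L$. Moreover,
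$$\big(U^L(w)-U^L(x)\big)^+=\big((w-x)^+\wedge\eta\big)+\varepsilon(w-x)^+ .$$
For small $\varepsilon$, this function has a negative integral with respect to $\kappa$. For $y$ low enough, (10) then gives
$$u^L_{0,0}<u^M_{0,0}<U^L(x).$$
The two utility functions agree below $x$. Choosing $s_0<x$ with $u^L_{0,0}<U^L(s_0)<u^M_{0,0}$ gives a reversal. □

### A.4 Proof of Proposition 6

Put $\beta=\rho/(1-\rho)$ and $G(v)=\mathbb E[U(s)\vee v]$. Equation (9) gives $W=G(u)/(1-\rho)$, so that
$$u(z)+\beta G(u(z))=\max_i\mathbb E^i_z\big[U(X)+\beta G(u(z'))\big]. \tag{11}$$
We have $\mathbb E\,\Phi(a,b,U(s))=G(a)-G(b)+b$. Hence (11) is equivalent to
$$u(z)=\max_i\mathbb E^i_z\Big[(1-\rho)U(X)+\rho\,\Phi\big(u(z'),u(z),U(s)\big)\Big], \tag{12}$$
where the expectation now includes an independent $s$.

Let $v=\varphi\circ u^L$, which is bounded. Lemma 10, Jensen's inequality and (12) for $L$ give, for every $i$,
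$$\mathbb E^i_z\Big[(1-\rho)U^M(X)+\rho\,\Phi\big(v(z'),v(z),U^M(s)\big)\Big]\le\varphi\big(u^L(z)\big)=v(z).$$
Put $\widetilde W=G^M(v)/(1-\rho)$. Reversing the passage from (11) to (12), we obtain
$$\max_i\mathbb E^i_z\big[U^M(X)+\rho\widetilde W(z')\big]\le v(z)+\rho\widetilde W(z). \tag{13}$$
By (13), the right-hand side of (9) for $M$, evaluated at $\widetilde W$, is at most $G^M(v)+\rho\widetilde W=\widetilde W$. That right-hand side defines a monotone contraction on bounded functions, so $W^M\le\widetilde W$.

Equations (11) and (13) now give
$$u^M+\beta G^M(u^M)\le v+\beta G^M(v).$$
Since $y\mapsto y+\beta G^M(y)$ is strictly increasing, $u^M\le v$. The statement on decisions follows from (2). □

### A.5 Existence of an equilibrium

Call a *plan* a family $(p^R_{t,k},p^S_{t,k})_{0\le k\le t}$ of nonnegative random variables with the following properties. The variables $p^R_{t,k}$ and $p^S_{t,k}$ are $\sigma(X_1,\dots,X_k)$-measurable, and
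$$p^R_{0,0}+p^S_{0,0}=1,\qquad p^R_{t,k}+p^S_{t,k}=p^R_{t-1,k-1}+p^S_{t-1,k}\quad(t\ge1),$$
where terms with indices out of range are zero. All these variables are bounded by one.

A randomized strategy defines a plan: $p^R_{t,k}$ is the conditional probability, given the draws, that $N_t=k$ and $R$ is selected at date $t$, and likewise for $S$. Conversely, every plan arises in this way. It suffices to select $R$ at $(t,k)$ with probability $p^R_{t,k}/(p^R_{t,k}+p^S_{t,k})$, and to act arbitrarily when the denominator vanishes.

The set $K$ of plans is convex and compact for the product of the weak-* topologies of the spaces $L^\infty(\sigma(X_1,\dots,X_k))$. Given one plan for each class, the flow
$$f_t=\sum_jm_j\sum_k\mathbb E\,p^{R,j}_{t,k}$$
is a continuous function on $K^n$. Against flows $(f_t)$, a plan $p$ gives class $j$ the utility
$$\sum_{t\ge0}\rho^t\sum_{k\le t}\mathbb E\Big[p^R_{t,k}\,U_j\big(X_{k+1}-c(f_t)\big)+p^S_{t,k}\,U_j\big(g(f_t)\big)\Big].$$
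This is affine in $p$. It is also jointly continuous in $p$ and the flows. Indeed, $f\mapsto U_j(X_{k+1}-c(f))$ is continuous into $L^1$ by dominated convergence, plans are bounded, and the series converges uniformly.

The best response correspondence on $K^n$ therefore has nonempty convex values and a closed graph. By the theorem of Fan [6] and Glicksberg [8], such a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point. A fixed point is an equilibrium. □
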